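# Two Interacting Memories through One Linear Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the two-particle theorem of Cabannes, Şimşek and Bietti (2024), which describes how gradient methods store two correlated tokens in an associative memory. When the mean margin is used as a clock, the hyperbolic sine of the centered gap between the margins obeys a linear equation with exponentially small forcing. A single elementary argument then covers gradient flow and gradient descent with any step size. It improves the published constants and gives a convergence rate for the descent. It also shows that one published claim needs a hypothesis. The rate $1/t$ holds when the correlation $\alpha$ is positive, and must be replaced by $\log(t)/t$ when $\alpha=0$ and by $t^{-(1+\alpha)/(1-\alpha)}$ when $\alpha<0$.

## 1 Introduction

A linear layer can store associations between tokens. When the token embeddings are correlated, an update that reinforces one association also moves the others. Two tokens are enough to observe this interference.

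Let $e_1,e_2\in\mathbb R^d$ be unit input embeddings with $\langle e_1,e_2\rangle=\alpha$, and let $u_1\ne u_2$ be output embeddings. Token $i$ has label $i$ and frequency $p_i$, with $p_1\ge p_2>0$. A matrix $W$ gives the score $u_j^\top We_i$ to label $j$ on input $i$. With $v=u_1-u_2$, the cross-entropy loss is

$$
\mathcal L(W)=\sum_{i=1}^2p_i\log(1+e^{-m_i}),\qquad m_1=v^\top We_1,\quad m_2=-v^\top We_2. \tag{1}
$$

Training starts at $W_0=0$. It follows either the flow $\dot W=-\nabla\mathcal L(W)$ or the descent $W_{t+1}=W_t-\eta\nabla\mathcal L(W_t)$. The quantities of interest are

$$
\gamma_1=\frac{m_1-m_2}2,\qquad \gamma_2=\frac{m_1+m_2}2,\qquad b=\frac12\log\frac{p_1}{p_2}.
$$

The main theorem of Cabannes et al. (2024, Section 4.2, "Two particles interacting") quantifies how $\gamma_2$ grows like $\log t$ while $\gamma_1$ settles near $b$. Its proof chains four one-sided estimates for the flow, relies on bounds for the Lambert function, and treats the descent separately.

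**Problem 1.** *Obtain the two-particle theorem, for both dynamics, from one elementary argument.*

Logarithmic growth along the max-margin direction is known for general separable data, with small steps (Soudry et al., 2018) and with arbitrary constant steps (Wu et al., 2023). The latter work is the closest to ours after the source. It bounds the orthogonal component and shows that this component minimizes a potential at rate $1/\log t$, which is too slow to give the theorem. Vedantam et al. (2026, Theorem B.6) study the residual through a linearized recursion governed by an eigenvalue, so a data-dependent exponent is not a new phenomenon. Crawshaw and Liu (2026) bound the length of the oscillatory phase in dimension two. We know of no other proof of the two-particle theorem, and we use none of these results.

Several of our ingredients have precedents. The primitive $\gamma_2+e^{\gamma_2}$ appears in Cabannes et al. (2024), as does the use of $\sinh(\gamma_1-b)$ to read the sign of $\dot\gamma_1$. Our confinement step adapts the balanced two-point example of Wu et al. (2023, Section 5). Related changes of time are used by Lyu and Li (2020) and by Beck et al. (2025), who also study a two-point model. Interpolating the iterates is standard in stochastic approximation (Benaïm, 1999). The simplification here comes from taking $\sinh(\gamma_1-b)$ as the unknown and $\gamma_2$ as the variable.

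**Contributions.**

- We reduce both dynamics to one scalar identity.
- We deduce the two-particle theorem from it in three short steps, with better constants and with a convergence rate for the descent.
- We show that the published rate for the flow is false in general when $\alpha\le0$, and that our replacement is sharp.

## 2 The Scope of Problem 1

This section fixes the statement to be proved.

**Which claims.** Set

$$
c=\tfrac12\|v\|^2,\qquad c_0=(1-\alpha)c,\qquad c_2=8c_0p_1^3/p_2^2 .
$$

For the flow, the published theorem asserts

$$
\gamma_2(t)=\log(c_tt+1)+O\Big(\frac{\log(c_2t+1)}{c_2t+1}\Big),\qquad 2p_2c_0\le c_t\le c_2, \tag{F1}
$$

$$
\gamma_1(t)=b+O(1/t). \tag{F2}
$$

For the descent with any step size, it asserts

$$
\gamma_2(t)\ge\log(\eta p_2c_0t+1)+O(\log(t)/t), \tag{D1}
$$

$$
|\gamma_1(t)-b|\le\eta(1-\alpha)p_1+\frac{p_1}{2p_2}+O(1/t). \tag{D2}
$$

Throughout, implied constants may depend on $p_1,p_2,\alpha,c,\eta$, but not on time. For $\eta=0$, both (D1) and (D2) are immediate, since $\gamma_1=\gamma_2=0$ and $b\le p_1/(2p_2)$. We therefore take $\eta>0$.

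**Which correlations.** The theorem appears under a standing assumption of linearly independent inputs, so we take $|\alpha|<1$. We prove (F1), (D1) and (D2) on this whole range. We prove (F2) when the memories compete ($\alpha>0$) and when they are balanced ($p_1=p_2$). For each pair $p_1>p_2$, we show that (F2) is false for all $\alpha\in(-1,0]$, with at most one exception.

**Which normalization.** The source defines $c=\|v\|^2$, but its differential equations for $\gamma_1,\gamma_2$ correspond to $c=\|v\|^2/2$, as (2) below shows. The factor matters for (F1), whose lower bound on $c_t$ would otherwise be twice the true value when $p_1=p_2$. Our results give (D1) under either convention, and the other two claims do not involve $c$.

## 3 The Mean Margin as a Clock

This section reduces both dynamics to a scalar equation. Write

$$
s=\gamma_2,\qquad \delta=\gamma_1-b,\qquad \kappa=\frac{1+\alpha}{1-\alpha},\qquad g_i=\frac{p_i}{1+e^{m_i}}.
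$$

For the descent, place iterate $t$ at time $\tau=\eta t$ and interpolate linearly. An underlined quantity is evaluated at the most recent iterate. For the flow, set $\tau=t$ and ignore the underlines.

By (1), $-\nabla\mathcal L=v(g_1e_1-g_2e_2)^\top$. This field is smooth and bounded, so the flow exists for all time. Both dynamics satisfy

$$
\frac{d\delta}{d\tau}=\kappa c_0\,(\underline g_1-\underline g_2),\qquad
\frac{ds}{d\tau}=c_0\,(\underline g_1+\underline g_2), \tag{2}
$$

starting from $s=0$ and $\delta=-b$. At the iterates, derivatives are taken from the right. Since $s$ is strictly increasing, $\delta$ is a continuous, piecewise smooth function of $s$. A prime denotes $d/ds$.

**Theorem 1 (Scalar reduction).** *For both dynamics, $|\delta'|\le\kappa$ and*

$$
\delta'=\kappa F(\underline s,\underline\delta),\qquad
F(s,\delta)=\frac{e^{-s}\sinh b-\sinh\delta}{e^{-s}\cosh b+\cosh\delta}. \tag{3}
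$$

*Proof.* By (2), $\delta'/\kappa=(\underline g_1-\underline g_2)/(\underline g_1+\underline g_2)\in[-1,1]$. Since $m_1=s+\delta+b$ and $m_2=s-\delta-b$,

$$
\frac{\sqrt{p_1p_2}}{g_1}=e^{-b}+e^{s+\delta},\qquad
\frac{\sqrt{p_1p_2}}{g_2}=e^{b}+e^{s-\delta}.
$$

Hence $(g_1-g_2)/(g_1+g_2)=(g_2^{-1}-g_1^{-1})/(g_2^{-1}+g_1^{-1})=F(s,\delta)$. ∎

## 4 Interference Regimes

This section draws the consequences of (3).

### 4.1 Growth and Convergence

The numerator of $F$ shows that $\delta$ moves toward zero whenever $|\delta|>b$, so $\delta$ stays bounded. It follows that $g_1+g_2$ is of order $e^{-s}$, so $e^s$ grows linearly in time. Finally, clearing the denominator in (3) gives

$$
(\sinh\delta)'+\kappa\sinh\delta=O(e^{-s}),
$$

which an integrating factor solves. These three steps are the whole proof of the next theorem, and Appendix A.1 gives them in full.

**Theorem 2 (Two memories).** *Let $|\alpha|<1$ and $W_0=0$. For the flow, set $\tau=t$ and $\rho=0$. For the descent with any $\eta>0$, set $\tau=\eta t$ and $\rho=\eta c(1+\alpha)p_1$. Both dynamics satisfy the following.*

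*(i) At all times, $|\gamma_1(t)-b|\le b+\rho$.*

*(ii) For every $t>0$ there is $c_t\ge2p_2c_0$ such that*

$$
0\le\log(c_t\tau+1)-\gamma_2(t)\le\frac{2\log(c_t\tau+1)}{c_t\tau+1}.
$$

*For the flow, $c_t$ also satisfies $c_t\le2p_1c_0$.*

*(iii) As $t\to\infty$, $\gamma_1(t)=b+O(r_\alpha(t))$, where*

$$
r_\alpha(t)=\begin{cases}
1/t&\text{if }\alpha>0,\\
\log(t)/t&\text{if }\alpha=0,\\
t^{-(1+\alpha)/(1-\alpha)}&\text{if }\alpha<0.
\end{cases}
$$

The published claims follow directly.

- Part (ii) gives (F1), with the upper constant $8p_1^3/p_2^2$ lowered to $2p_1$. The two error terms are comparable because $c_t/c_2$ stays between positive constants.
- Part (iii) gives (F2) for $\alpha>0$. If $p_1=p_2$, part (i) gives $\gamma_1=b=0$ along the flow for every $\alpha$.
- Since $\log(x)/x$ decreases for $x\ge e$, part (ii) gives $\gamma_2(t)\ge\log(2\eta p_2c_0t+1)-O(\log(t)/t)$ for the descent. This is (D1) with a factor two to spare.
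- By part (iii), the left side of (D2) tends to zero. Since $p_1/(2p_2)\ge1/2$, (D2) holds for large $t$ even without its remainder.

The convergence of $\gamma_1$ under the descent is only sketched in the source. Part (iii) proves it for every step size.

### 4.2 Sharpness of the Rates

The three regimes come from comparing the free decay $e^{-\kappa s}$ with the forcing $e^{-s}$. The slower one dominates, and they resonate at $\kappa=1$. Appendix A.2 turns this into matching lower bounds, which are not needed for Theorem 2.

**Proposition 3 (Sharp rates).** *Fix $p_1>p_2$ and consider the flow. As $t\to\infty$, $|\gamma_1(t)-b|=\Theta(r_\alpha(t))$ for every $\alpha\in[0,1)$, and for every $\alpha\in(-1,0)$ with at most one exception. At an exceptional value, $|\gamma_1(t)-b|=\Theta(1/t)$.*

The failure of (F2) at $\alpha=0$ can also be checked by hand. The margins decouple, and (2) integrates to $m_i+e^{m_i}=2cp_it+1$. Thus

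$$
m_i=\log(2cp_it)-\frac{\log t}{2cp_it}+O(1/t),\qquad
\gamma_1(t)-b=\frac{p_1-p_2}{4cp_1p_2}\,\frac{\log t}{t}+O(1/t).
$$

The published argument treats the curve $\sinh\delta=e^{-s}\sinh b$, on which $\delta'$ vanishes, as an upper barrier. That curve decreases with $s$, so a trajectory can cross it. Appendix A.2 shows that the flow does cross it whenever $\alpha\ge0$ and $p_1>p_2$.

## 5 Discussion

Measured against the mean margin, the interaction between two memories is a linear relaxation at rate $(1+\alpha)/(1-\alpha)$, up to a forcing of order $e^{-s}$. Discretization adds an error of the same order, which is why one proof serves both dynamics. Our bounds in part (iii) concern a fixed step size and do not aim at the best dependence on $\eta$ during the initial oscillations. The reduction also uses the fact that only one direction is orthogonal to the max-margin one, so more tokens would call for a different argument.

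## A Dynamics of the Scalar Equation

### A.1 Proof of Theorem 2

**Confinement of $\gamma_1$.** Since $s\ge0$, we have $0\le e^{-s}\sinh b\le\sinh b$. So $F(s,\delta)$ and $\delta$ have opposite signs when $|\delta|>b$. The flow starts at $\delta=-b$ and therefore stays in $[-b,b]$.

A descent step moves $\delta$ by at most $\rho$, because $|g_1-g_2|\le p_1$. A step from $|\delta|\le b$ thus ends within $b+\rho$ of zero. A step from $|\delta|>b$ points toward zero, so it ends within $\max(|\delta|,\rho)$ of zero. Induction gives (i) at the iterates, and the bound extends to the segments between them.

**Growth of $\gamma_2$.** We claim that

$$
2p_2\le(1+e^s)(g_1+g_2)\le2p_1e^\rho. \tag{4}
$$

For the lower bound,

$$
\frac{g_1+g_2}{p_2}\ge\frac1{1+e^{s+\gamma_1}}+\frac1{1+e^{s-\gamma_1}}
=1-\frac{\sinh s}{\cosh s+\cosh\gamma_1}\ge\frac2{1+e^s},
$$

where the last step replaces $\cosh\gamma_1$ by $1$. For the upper bound, (i) reads $-\rho\le\gamma_1\le\log(p_1/p_2)+\rho$, so

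$$
(1+e^s)(g_1+g_2)\le p_1\max(1,e^{-\gamma_1})+p_2\max(1,e^{\gamma_1})\le2p_1e^\rho .
$$

Let $T=s+e^s$. By (2), (4) and $s\ge\underline s$,

$$
\frac{dT}{d\tau}=c_0(1+e^s)(\underline g_1+\underline g_2)\ge2p_2c_0.
$$

For the flow, this derivative is also at most $2p_1c_0$. Let $c_t$ be its average over $[0,\tau]$, so that $T=c_t\tau+1$. Since $e^s\le T\le2e^s$,

$$
0\le\log T-s=\log(1+se^{-s})\le se^{-s}\le\frac{2\log T}{T}.
$$

This proves (ii). It also gives $e^s\ge p_2c_0\tau$, so $s\to\infty$.

**Convergence of $\gamma_1$.** Clearing the denominator in (3) gives

$$
\delta'\cosh\underline\delta+\kappa\sinh\underline\delta
=e^{-\underline s}\,(\kappa\sinh b-\delta'\cosh b). \tag{5}
$$

For the descent, (2) and (4) give $0\le s-\underline s=O(e^{-\underline s})$. In particular $s-\underline s$ is bounded, so $e^{-\underline s}=O(e^{-s})$ and $|\delta-\underline\delta|\le\kappa(s-\underline s)=O(e^{-s})$. As $\delta$ and $\delta'$ are bounded, removing the underlines in (5) costs $O(e^{-s})$. For both dynamics, $y=\sinh\delta$ therefore satisfies

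$$
y'+\kappa y=O(e^{-s}).
$$

Multiplying by $e^{\kappa s}$ and integrating gives, for some constant $C$,

$$
|\delta|\le|y|\le e^{-\kappa s}\Big(\sinh b+C\int_0^se^{(\kappa-1)z}\,dz\Big).
$$

The right side is $O(e^{-s})$ if $\kappa>1$, $O(se^{-s})$ if $\kappa=1$, and $O(e^{-\kappa s})$ if $\kappa<1$. These cases are $\alpha>0$, $\alpha=0$ and $\alpha<0$. All three functions decrease for $s\ge1$, so $s\ge\log(p_2c_0\tau)$ gives (iii). ∎

### A.2 Proof of Proposition 3

For the flow, Theorem 2 gives $e^s=\Theta(t)$ and $\delta\to0$. It is therefore enough to find the order of $y=\sinh\delta$ in terms of $s$. Equation (5) reads

$$
(e^{\kappa s}y)'=e^{(\kappa-1)s}\varphi,\qquad \varphi=\kappa\sinh b-\delta'\cosh b. \tag{6}
$$

By (3), $\delta'\to0$, so $\varphi\to\kappa\sinh b>0$. Moreover, $\gamma_1\ge0$ implies $g_1/g_2\le p_1/p_2$. Hence $\delta'\le\kappa\tanh b$, and $\varphi\ge0$ throughout.

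**Nonnegative correlation.** Integrating (6) gives

$$
y\sim\frac{\kappa}{\kappa-1}\,e^{-s}\sinh b\quad(\kappa>1),\qquad
y\sim s\,e^{-s}\sinh b\quad(\kappa=1).
$$

These are the claimed orders. In both cases $y$ eventually exceeds $e^{-s}\sinh b$.

**Negative correlation.** For $0<\kappa<1$, the right side of (6) is integrable, so $e^{\kappa s}y$ has a finite limit. If this limit is nonzero, then $|\delta|=\Theta(t^{-\kappa})$. Call $\kappa$ exceptional if the limit is zero. In that case, integrating (6) from $s$ to infinity shows that

$$
y\le0\ \text{ for all }s,\qquad e^sy\to-\frac{\kappa}{1-\kappa}\sinh b. \tag{7}
$$

In particular $|\delta|=\Theta(1/t)$.

Suppose that $\kappa<\lambda<1$ are both exceptional, with trajectories $\delta_\kappa(s)$ and $\delta_\lambda(s)$. The function $F$ is smooth, does not depend on $\alpha$, and is positive for $\delta\le0$. By (7),

$$
\delta_\lambda'=\lambda F(s,\delta_\lambda)\ge\kappa F(s,\delta_\lambda).
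$$

Both trajectories start at $-b$, so comparison for scalar differential equations gives $\delta_\lambda\ge\delta_\kappa$. The limits in (7) then give $\lambda/(1-\lambda)\le\kappa/(1-\kappa)$, which contradicts $\kappa<\lambda$. ∎
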